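\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\let\vec\mathbf
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\relu}[1]{\left(#1\right)_+}
\newcommand{\pcvx}{p_{\mathrm{cvx}}^*}
\DeclareMathOperator{\sign}{sign}

\title{Path Regularization Without Duality: A Short Proof of\\
Hidden Convexity for Parallel ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex reformulations are among the few tools that describe the global optima
of neural network training exactly. We revisit the theorem of Ergen and Pilanci
that training a path regularized three-layer parallel ReLU network is
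equivalent to a convex program with a group sparsity penalty. Its original
proof passes through a rescaled problem, a semi-infinite dual, a bidual over
measures, and a minimax theorem. We give a one-page proof that uses only the
Cauchy--Schwarz inequality, the triangle inequality, and the linear dependence
of $n+1$ vectors in $\R^n$. It covers all data matrices, layer widths, and
convex losses, and it converts solutions in both directions. It also shows that
$n$ sub-networks suffice for $n$ samples, where the original argument gives
$n+1$.
\end{abstract}

\section{Introduction}

The training objective of a deep neural network is non-convex, and its global
minimizers are rarely understood. Regularized ReLU networks provide important
exceptions. Pilanci and Ergen \cite{pe20} found a convex program equivalent to
two-layer training with weight decay. Ergen and Pilanci \cite[Theorem 1]{ep23}
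then found one for three-layer parallel networks of arbitrary widths, using the
path regularizer of \cite{nts15,nss15}. For two layers, proofs without duality
are known \cite{wlp22,msp22}. For the three-layer theorem, the only proof we
know is the original one. In this paper, we show that the theorem follows
directly once the network is cut into the right pieces.

\section{Parallel Neural Networks}

A parallel network adds the outputs of several sub-networks that share no
weights. This additive structure underlies a number of global optimality
results \cite{hv17,ep21,wep23}. Table \ref{tab:proofs} compares the proofs of
convex reformulations that are closest to ours.

\begin{table}[ht]
\centering\small
\caption{Comparison with prior proofs. Only the first and last rows concern
Theorem \ref{thm:main}.}
\label{tab:proofs}
\begin{tabular}{llp{4.2cm}p{4.6cm}}
\toprule
 & \textbf{Model} & \textbf{Intermediate objects} & \textbf{Main steps}\\
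\midrule
\cite{ep23} & 3 layers, path norm
 & Rescaled problem, semi-infinite dual, bidual over measures
 & Fenchel and semi-infinite duality, Carath\'eodory for measures,
   Slater's condition, Sion's theorem\\
\cite{wlp22} & 2 layers, weight decay
 & Minimal and nearly minimal networks
 & Rescaling, aligning, merging, Carath\'eodory\\
\cite{msp22} & 2 layers, weight decay
 & Mixed-integer program
 & Rescaling, merging at an optimum\\
\textbf{Ours} & 3 layers, path norm
 & Units (Section \ref{sec:overview})
 & Cauchy--Schwarz, triangle inequality, linear dependence\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notation and preliminaries:}
We write $[n]=\{1,\dots,n\}$, $\relu{x}=\max\{x,0\}$, and $\sign(0)=1$.
The ReLU and vector inequalities act entrywise, $\vec 1$ is the all-ones
vector, and $\vec u_j$ is column $j$ of a matrix $\U$. Fix data
$\X\in\R^{n\times d}$ and labels $\vec y\in\R^n$. A network $\theta$ consists
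of $K$ sub-networks
$(\W_{1k},\W_{2k},\vec w_{3k})\in
\R^{d\times m_1}\times\R^{m_1\times m_2}\times\R^{m_2}$.
Its output and its regularizer are
\begin{align*}
f_\theta(\X):=\sum_{k=1}^K\relu{\relu{\X\W_{1k}}\W_{2k}}\vec w_{3k},
\qquad
\mathcal R(\theta):=\sum_{k=1}^K
\sqrt{\sum_{j=1}^{m_1}\sum_{q=1}^{m_2}
\|\vec w_{1kj}\|_2^2\,w_{2kjq}^2\,w_{3kq}^2}\,.
\end{align*}
The $k$th terms of these sums are the \emph{output} and the \emph{path norm} of
sub-network $k$. For a convex loss $\mathcal L(\cdot,\vec y)$ and $\beta>0$,
the training problem is
\begin{align}\label{eq:train}
p_3^*:=\inf_\theta\ \mathcal L(f_\theta(\X),\vec y)+\beta\mathcal R(\theta).
\end{align}

\subsection{Our Contributions}

\begin{itemize}
\item We give a self-contained elementary proof of the convex reformulation of
\eqref{eq:train} in \cite{ep23}. It introduces no auxiliary optimization
problem and does not assume that a minimizer exists.
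\item We compare the two problems point by point. Every network yields a
feasible point with the same prediction and no larger penalty, and the converse
holds for $K\ge n$.
\item We trace the factor $1/\sqrt{m_2}$ in the convex program to one use of
the Cauchy--Schwarz inequality. This step also removes the weight sharing that
prevents a verbatim use of the two-layer arguments.
\end{itemize}

\subsection{Overview of Our Results}\label{sec:overview}

In a two-layer network, neurons with the same activation pattern and output
sign can be merged by adding their weight products \cite{wlp22,msp22}.
Three-layer sub-networks cannot be merged in this way. Their second-layer
neurons share a first layer, so for each $j$ the products
$\vec w_{1kj}w_{2kjq}w_{3kq}$, $q\in[m_2]$, are collinear. Addition does not
preserve this constraint when $d,m_2\ge2$.

We therefore give each second-layer neuron its own copy of the first layer.
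A \emph{unit} is a triple
$(\varepsilon,\vec s,\U)\in\{\pm1\}\times\{\pm1\}^{m_1}\times\R^{d\times m_1}$,
with
\begin{align*}
\text{\emph{output}}\quad\varepsilon\relu{\relu{\X\U}\vec s}\in\R^n
\qquad\text{and}\qquad
\text{\emph{cost}}\quad\|\U\|_F/\sqrt{m_2}.
\end{align*}
Multiplying $\U$ by $t\ge0$ multiplies both by $t$. Units and sub-networks can
be exchanged as follows.\footnote{The appendix contains every proof. Theorem
\ref{thm:main} needs only Appendices \ref{app:lemma} and \ref{app:main}.}

\begin{lemma}\label{lem:units}
\textup{(a)} The output of a sub-network is the total output of $m_2$ units
whose total cost is at most its path norm.

\textup{(b)} The output and cost of a unit $(\varepsilon,\vec s,\U)$ equal the
output and path norm of the sub-network
\begin{align}\label{eq:copy}
(\W_1,\W_2,\vec w_3)
=\Big(\U,\ \vec s\vec 1^T,\ \frac{\varepsilon}{m_2}\vec 1\Big).
\end{align}
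\end{lemma}

Each block of variables in the convex program will be a unit. Thus we pass from
a network to the program by adding up its units. To return, we eliminate units
until at most $n$ are left and apply \eqref{eq:copy}.

\section{Parallel networks with three layers}

We first describe the convex program. A \emph{mask} is an $n\times n$ diagonal
matrix with entries in $\{0,1\}$. The mask of $\vec v\in\R^n$ has its ones
where $\vec v$ is nonnegative. Checking each coordinate shows that, for any
mask $\D$,
\begin{align}\label{eq:mask}
\relu{\vec v}=\D\vec v\iff(2\D-\vec I_n)\vec v\ge0 .
\end{align}
As $\U\in\R^{d\times m_1}$ and $\vec s\in\{\pm1\}^{m_1}$ vary, list the tuples
of masks of $(\X\vec u_1,\dots,\X\vec u_{m_1})$ as
$(\D_{1i1},\dots,\D_{1im_1})$, $i\in[P_1]$, and list the masks of
$\relu{\X\U}\vec s$ as $\D_{2l}$, $l\in[P_2]$. For each
$g=(\vec s,i,l)\in\{\pm1\}^{m_1}\times[P_1]\times[P_2]$, define a linear map
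and a polyhedral cone by
\begin{align*}
B_g(\U)&:=\sum_{j=1}^{m_1}s_j\D_{1ij}\X\vec u_j,\\
\mathcal C_g&:=\big\{\U:\ (2\D_{1ij}-\vec I_n)\X\vec u_j\ge0\ \ \forall j\in[m_1],
\quad(2\D_{2l}-\vec I_n)B_g(\U)\ge0\big\}.
\end{align*}
We need two facts about these cones:
\begin{align}
&\relu{\relu{\X\U}\vec s}=\D_{2l}B_g(\U)
\quad\text{for } g=(\vec s,i,l)\text{ and }\U\in\mathcal C_g,\label{eq:linear}\\
&\text{for all $\vec s$ and $\U$, there are $i,l$ with }
\U\in\mathcal C_{(\vec s,i,l)}.\label{eq:cover}
\end{align}
The first is \eqref{eq:mask} applied to each layer in turn. For the second,
take the masks of the vectors $\X\vec u_j$ and $\relu{\X\U}\vec s$.

Let $\mathcal C:=\prod_g\mathcal C_g$. For a collection $\vec z=(\vec Z_g)_g$
of blocks $\vec Z_g\in\R^{d\times m_1}$, put
\begin{align*}
\tilde\X\vec z:=\sum_{g=(\vec s,i,l)}\D_{2l}B_g(\vec Z_g),
\qquad
\|\vec z\|_{F,1}:=\sum_g\|\vec Z_g\|_F .
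\end{align*}
In matrix form, $\tilde\X$ places the matrices $s_j\D_{2l}\D_{1ij}\X$ side by
side. The convex program is
\begin{align}\label{eq:convex}
\pcvx:=\inf_{\vec z,\vec z'\in\mathcal C}\
\mathcal L\big(\tilde\X(\vec z-\vec z'),\vec y\big)
+\frac{\beta}{\sqrt{m_2}}\big(\|\vec z\|_{F,1}+\|\vec z'\|_{F,1}\big).
\end{align}
In both \eqref{eq:train} and \eqref{eq:convex}, we call the first argument of
$\mathcal L$ the \emph{prediction} and the quantity multiplied by $\beta$ the
\emph{penalty}. We can now state \cite[Theorem 1]{ep23} in pointwise form.

\begin{theorem}\label{thm:main}
Let $\X$, $m_1$, and $m_2$ be arbitrary.
\begin{enumerate}
\item[\textup{(i)}] For every $K$, each network yields a feasible point of
\eqref{eq:convex} with the same prediction and no larger penalty.
\item[\textup{(ii)}] For $K\ge n$, each feasible point of \eqref{eq:convex}
yields a network with the same prediction and no larger penalty.
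\end{enumerate}
Hence, for $K\ge n$, problems \eqref{eq:train} and \eqref{eq:convex} are
equivalent: $p_3^*=\pcvx$, and a minimizer of either one yields a minimizer of
the other.
\end{theorem}

The closed-form recovery of the weights \cite[Proposition 1]{ep23} follows as
well.

\begin{proposition}\label{prop:recover}
Let $K$ be arbitrary, and suppose that a minimizer $(\vec z,\vec z')$ of
\eqref{eq:convex} has at most $K$ nonzero blocks. Apply \eqref{eq:copy} to each
of them, with $\vec s$ taken from its index, $\varepsilon=1$ for $\vec z$, and
$\varepsilon=-1$ for $\vec z'$. Set any remaining sub-networks to zero. The
resulting network minimizes \eqref{eq:train}, and $p_3^*=\pcvx$. Moreover,
\eqref{eq:convex} has a minimizer whenever the loss is continuous and bounded
below.
\end{proposition}

\begin{remark}\label{rem:K}
The statement in \cite{ep23} does not mention a condition on $K$. Its proof
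assumes $K\ge K^*$, where $K^*\le n+1$ sub-networks attain the infinite-width
optimum. For such $K$, adding sub-networks does not change $p_3^*$, so Theorem
\ref{thm:main} gives $p_3^*=\pcvx$ in all these cases, even if $K<n$. Some
condition on $K$ is necessary (Appendix \ref{app:examples}).
\end{remark}

\begin{remark}\label{rem:signs}
Program \eqref{eq:convex} is the one reached at the end of the proof in
\cite{ep23}, where it is written in the variables $s_j\vec u_j$. As that proof
requires, $i$ runs over tuples of masks and the contributions of all sign
patterns are summed. The signs $s_j$ are missing from $\tilde\X$ in the printed
statement of that theorem, and the equivalence fails without them (Appendix
\ref{app:examples}).
\end{remark}

\section{Related Work}

The equivalence of \eqref{eq:train} and \eqref{eq:convex} is due to Ergen and
Pilanci \cite{ep23}. We take from them the cones, the absorption of weight
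magnitudes into the first layer, and, up to scaling, the replicated sub-network
\eqref{eq:copy}. What we replace is their argument that the optimal values
agree, which rests on repeated dualization, sparse optimal measures
\cite{rssz07}, and Sion's theorem \cite{sion58}. Parallel networks are also
analyzed through duality in \cite{ep21,wep23,kmp25}, with layerwise penalties
and one neuron in the last hidden layer of each sub-network.

The closest work in method concerns two layers. Wang, Lacotte, and Pilanci
\cite{wlp22} and Mishkin, Sahiner, and Pilanci \cite{msp22} avoid duality by
merging neurons that lie in a common cone, and the addition in our proof of
part (i) is their idea. Their intermediate constructions (Table
\ref{tab:proofs}) partly serve other purposes: handling weight decay,
describing all optima, and subsampling patterns. We need none of those
constructions, since we add feasible points of the convex program and never
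bring the network to a normal form. The step that reaches three layers with
arbitrary $m_2$ is Lemma \ref{lem:units}(a). Width factors that arise from
comparing norms, as in that lemma, are familiar from capacity bounds
\cite{nts15}.

The elimination in our proof of part (ii) is the classical proof of
Carath\'eodory's theorem for cones, with the direction chosen so that the cost
does not increase. Mishkin and Pilanci \cite{mp23} use this elimination to
prune optimal two-layer networks, and the two-layer threshold $n$ is recorded
in \cite{kmp25}.

\section{Concluding Remarks}

We proved the convex reformulation of path regularized three-layer parallel
networks by converting points of each problem into points of the other. The
conversions preserve predictions, so convexity of the loss is needed only to
make \eqref{eq:convex} a convex program. We have not revisited the running time
or low-rank approximation results of \cite{ep23}. We also make no claim for
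four or more layers. There, paths to a single neuron of the last hidden layer
already share first-layer weights, and the collinearity constraints of Section
\ref{sec:overview} return.

\newpage
\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:units}}\label{app:lemma}

(a) Let $(\W_1,\W_2,\vec w_3)$ be the sub-network. For $q\in[m_2]$, put
$\varepsilon_q=\sign(w_{3q})$ and $\vec s_q=(\sign(w_{2jq}))_j$, and let $\U_q$
have columns $|w_{2jq}w_{3q}|\,\vec w_{1j}$, $j\in[m_1]$. Nonnegative scalars
pass through the ReLU, so
\begin{align*}
\varepsilon_q\relu{\relu{\X\U_q}\vec s_q}
=\Big(\sum_{j}\relu{\X\vec w_{1j}}w_{2jq}\Big)_+w_{3q}.
\end{align*}
Summing over $q$ gives the output of the sub-network. Its path norm is
$(\sum_q\|\U_q\|_F^2)^{1/2}$, which is at least $\sum_q\|\U_q\|_F/\sqrt{m_2}$
by the Cauchy--Schwarz inequality.

(b) Each of the $m_2$ second-layer neurons computes $\relu{\relu{\X\U}\vec s}$
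and has outgoing weight $\varepsilon/m_2$, so the outputs agree. The path norm
is $(m_2\|\U\|_F^2/m_2^2)^{1/2}=\|\U\|_F/\sqrt{m_2}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

(i) Cut every sub-network into units by Lemma \ref{lem:units}(a). For each unit
$(\varepsilon,\vec s,\U)$, use \eqref{eq:cover} to choose $g=(\vec s,i,l)$ with
$\U\in\mathcal C_g$. Place $\U$ in block $g$ of $\vec z$ if $\varepsilon=1$, or
of $\vec z'$ if $\varepsilon=-1$, and set all other blocks to zero. This gives
a feasible point whose penalty is the cost of the unit and whose prediction is,
by \eqref{eq:linear}, its output. Now add these points. In \eqref{eq:convex},
the feasible set is a convex cone, the prediction is linear, and the penalty is
a norm. The sum is therefore feasible, has prediction $f_\theta(\X)$, and has
penalty at most $\mathcal R(\theta)$.

(ii) Regard each nonzero block $\U_a$ of $(\vec z,\vec z')$ as a unit, with
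$\vec s$ taken from its index, $\varepsilon=1$ for $\vec z$, and
$\varepsilon=-1$ for $\vec z'$. By \eqref{eq:linear}, the outputs
$\vec h_a\in\R^n$ of these units sum to the prediction. Their costs $c_a>0$ sum
to the penalty.

If there are more than $n$ units, choose $\vec t\ne\vec0$ with
$\sum_at_a\vec h_a=\vec0$. Replacing $\vec t$ by $-\vec t$ if necessary, assume
$\sum_at_ac_a\ge0$. Then some $t_a$ is positive, so we may scale $\vec t$ to
have $\max_at_a=1$. Replace each $\U_a$ by $(1-t_a)\U_a$. The factors are
nonnegative, so the total output is unchanged and the total cost drops by
$\sum_at_ac_a\ge0$. At least one unit becomes zero. Discard the zero units and
repeat until at most $n\le K$ remain. Turn each into a sub-network by Lemma
\ref{lem:units}(b), and set the other sub-networks to zero.

Both conversions preserve the loss and do not increase the penalty. For
$K\ge n$, the two infima are therefore equal, and minimizers are sent to
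minimizers. \qed

\subsection{Proof of Proposition \ref{prop:recover}}

By \eqref{eq:linear} and Lemma \ref{lem:units}(b), the constructed network has
objective value $\pcvx$. By Theorem \ref{thm:main}(i), no network has a smaller
one. If the loss is continuous and bounded below, the objective of
\eqref{eq:convex} is continuous and has bounded sublevel sets, because
$\beta>0$. It thus attains its infimum on the nonempty closed set
$\mathcal C\times\mathcal C$. \qed

\subsection{Examples for Remarks \ref{rem:K} and \ref{rem:signs}}
\label{app:examples}

These examples are not used in the proofs above. In both, $n=2$, $m_2=1$,
$\beta=1/8$, and $\mathcal L(\vec f,\vec y)=\|\vec f-\vec y\|_2^2$.

\textbf{A condition on $K$ is necessary:}
Let $d=m_1=K=1$, $\X=(1,-1)^T$, and $\vec y=(1,1)^T$. The only first-layer
neuron vanishes on at least one sample. So does the network, and hence
$p_3^*\ge1$. However, the units $(1,1,1)$ and $(1,1,-1)$ have total output
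$\vec y$ and total cost $2$. Lemma \ref{lem:units}(b) and Theorem
\ref{thm:main}(i), applied with two sub-networks, give $\pcvx\le1/4$.

\textbf{The signs in $\tilde\X$ are necessary:}
Let $d=m_1=2$ and $\vec y=(1,0)^T$, and let $\X$ have rows $(1,0)$ and
$(1,1/4)$. Choose $g$ with $\vec s=(1,-1)^T$, $\D_{1i1}=\D_{1i2}=\vec I_2$, and
$\D_{2l}=\mathrm{diag}(1,0)$. These masks occur because $\X$ is invertible. The
matrix $\U$ with $\vec u_1=\vec u_2=(1/2,0)^T$ satisfies $B_g(\U)=\vec0$ and
lies in $\mathcal C_g$. If the signs are omitted from $\tilde\X$, this block
predicts $\D_{2l}(\X\vec u_1+\X\vec u_2)=\vec y$, so the program has value at
most $1/(8\sqrt2)$.

On the other hand, the ReLU is $1$-Lipschitz, so the two entries of the output
of any unit differ by at most
$(\|\vec u_1\|_2+\|\vec u_2\|_2)/4\le\|\U\|_F/2$. By Lemma \ref{lem:units}(a),
the prediction $(f_1,f_2)$ of any network satisfies
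$|f_1-f_2|\le\mathcal R(\theta)/2$. If $\mathcal R(\theta)\ge1$, the objective
is at least $1/8$. Otherwise the loss satisfies
\begin{align*}
(1-f_1)^2+f_2^2\ \ge\ \tfrac12(1-f_1+f_2)^2\ \ge\ \tfrac18 .
\end{align*}
Thus $p_3^*\ge1/8>1/(8\sqrt2)$ for every $K$.

\end{document}
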